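\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,colonequals,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eg}{\mathbb{E}_{\gamma}}
\newcommand{\fo}{f_{\mathrm{opt}}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[The Sphere Valued Borell Inequality]{A Short Proof of the Sphere Valued Borell Inequality for Small Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{noise stability, Borell inequality, Quantum MAX-CUT}

\begin{abstract}
We give a short proof of the vector-valued Borell inequality conjectured by Hwang, Neeman, Parekh, Thompson and Wright, with its equality cases, for functions $\R^{n}\to S^{k-1}$ with $n\geq k\geq3$ and correlations $0<|\rho|<1/4$. This contains Heilman's theorem for $k=3$ and $|\rho|<.104$. The proof treats both signs of $\rho$ and all $n$ at once. It needs no dimension reduction theorem, spherical harmonics, Bessel functions or computer calculations. An appendix widens the range to $-3/5\leq\rho\leq2/5$, and covers $k=2$ for $-1/2\leq\rho\leq1/3$. Assuming the Unique Games Conjecture, the wider range recovers Heilman's recent sharp hardness theorem for product state Quantum MAX-CUT.
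\end{abstract}
\maketitle

\section{Introduction}

The noise stability of a function $f$ from $\R^{n}$ to the unit sphere $S^{k-1}\subseteq\R^{k}$ is $\E\langle f(X),f(Y)\rangle$, where $X$ and $Y$ are $\rho$-correlated standard Gaussians. For $k=1$, Borell \cite{Bor85} showed that the sign of a coordinate minimizes this quantity if $\rho<0$, and maximizes it among mean zero functions if $\rho>0$. His inequality underlies the Majority is Stablest Theorem \cite{MOO10} and the sharp Unique Games hardness of MAX-CUT \cite{KKMO07}.

Hwang, Neeman, Parekh, Thompson and Wright \cite{HNP23} conjectured that the normalized projection onto $k$ coordinates plays the same role for every $k$. They showed that the case $k=3$ gives sharp Unique Games hardness for the product state version of Quantum MAX-CUT. Heilman proved that case for $|\rho|<.104$ in \cite{Hei25}, and for $|\rho|\leq.5843$ in \cite{Hei26}. Both proofs decompose the noise stability over concentric spheres, and both rely on a computer calculation.

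The purpose of this paper is to give a short proof of the main theorem of \cite{Hei25}. The whole proof is in Sections \ref{secmeasure} and \ref{secmain}.

\subsection{Quantum MAX-CUT}

Given weights $w_{ij}\geq0$, Quantum MAX-CUT asks for the largest eigenvalue of $\sum_{i<j}w_{ij}(I-X_{i}X_{j}-Y_{i}Y_{j}-Z_{i}Z_{j})$, where $X_{i},Y_{i},Z_{i}$ are the Pauli matrices acting on qubit $i$. In \textbf{product state Quantum MAX-CUT}, the quadratic form of this matrix is maximized only over tensor products of unit vectors of $\mathbb{C}^{2}$. By \cite[Proposition 2.9]{HNP23}, this amounts to maximizing $\sum_{i<j}w_{ij}(1-\langle v_{i},v_{j}\rangle)$ over $v_{i}\in S^{2}$.

\subsection{Some Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\gamma_{n}$ for the standard Gaussian density on $\R^{n}$, and $\Eg$ for integration against $\gamma_{n}$.

\begin{definition}[\textbf{Noise Stability}]
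Let $-1<\rho<1$. Write $X\sim_{\rho}Y$ if $Y=\rho X+\sqrt{1-\rho^{2}}X'$, where $X,X'$ are independent standard Gaussians in $\R^{n}$. The pair $(X,Y)$ is then exchangeable. For a bounded measurable $g\colon\R^{n}\to\R^{k}$, put
$$T_{\rho}g(x)\colonequals\E\, g\big(\rho x+\sqrt{1-\rho^{2}}X'\big),\qquad
\Stab_{\rho}(g)\colonequals\Eg\langle g,T_{\rho}g\rangle=\E\langle g(X),g(Y)\rangle.$$
The same formula defines $T_{\rho}$ on nonnegative functions.
\end{definition}

Let $P_{d}$ be the orthogonal projection of $L_{2}(\gamma_{n})$ onto the span of the Hermite polynomials of total degree $d$, applied to each coordinate of $g$. These projections commute with orthogonal changes of variables, and $T_{\rho}=\sum_{d\geq0}\rho^{d}P_{d}$; see \cite[Chapter 11]{OD14}. In particular $T_{\rho}$ is self-adjoint, and
\begin{equation}\label{hermite}
\Stab_{\rho}(g)=\sum_{d\geq0}\rho^{d}\,\Eg\|P_{d}g\|^{2},\qquad P_{0}g=\Eg g,\qquad P_{1}g(x)=\E[g(X)X^{T}]\,x.
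\end{equation}

\subsection{Vector-Valued Borell Inequality}

For $n\geq k$ and $x\in\R^{n}$, put
$$r(x)\colonequals\|(x_{1},\ldots,x_{k})\|,\qquad \fo(x)\colonequals\frac{(x_{1},\ldots,x_{k})}{r(x)}.$$
We ignore the null set $\{r=0\}$. The number $\Stab_{\rho}(\fo)$ is the same for all $n\geq k$.

\begin{conj}[\cite{HNP23}]\label{conj}
Let $n\geq k\geq1$, let $0<|\rho|<1$, and let $f\colon\R^{n}\to S^{k-1}$ be measurable.
\begin{itemize}
\item If $\rho>0$ and $\Eg f=0$, then $\Stab_{\rho}(f)\leq\Stab_{\rho}(\fo)$.
\item If $\rho<0$, then $\Stab_{\rho}(f)\geq\Stab_{\rho}(\fo)$.
\end{itemize}
In either case, equality forces $f(x)=Mx/\|Mx\|$ almost everywhere, for some real $k\times n$ matrix $M$ with $MM^{T}=I$.
\end{conj}

The conjecture makes no assertion at $\rho=0$.

\subsection{Our Result}

\begin{theorem}[\textbf{Main}]\label{main}
If $n\geq k\geq3$ and $|\rho|<1/4$, then Conjecture \ref{conj} is true.
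\end{theorem}

The case $k=3$, $|\rho|<.104$ is \cite[Theorem 1.5]{Hei25}. Our proof is built on the weight
$$\phi_{\rho}\colonequals\|T_{\rho}\fo\|\colon\R^{n}\to[0,1].$$
The gap between the two sides of Conjecture \ref{conj} is the quadratic form of the operator $\phi_{\rho}-\sign(\rho)T_{\rho}$, evaluated at $f$. This operator annihilates $A\fo$ for every $k\times k$ matrix $A$, so we may replace $f$ by $f-A\fo$. In suitable coordinates, one choice of $A$ removes the entire degree one part of $f$. On higher degrees $T_{\rho}$ has size $\rho^{2}$ while $\phi_{\rho}$ has size $|\rho|$, so the weight should dominate. The one obstacle is that $\phi_{\rho}$ vanishes as $r\to0$, and Lemma \ref{lemtail} deals with it. The argument also gives a stability estimate, \eqref{stable} below, which implies the one stated after \cite[Theorem 1.5]{Hei25}; see Remark \ref{remstable}.

For comparison, \cite{HNP23} proves the case $n=k$, $\rho<0$ with spherical harmonics, and reduces the case $\rho>0$ to $n=k$ by a second variation argument for maximizers. The proof in \cite{Hei25} uses both ingredients. It adds a bilinear dimension reduction, bounds on ratios of Bessel functions, and two inequalities checked numerically. The proof in \cite{Hei26} also starts from spherical harmonics in dimension $n=k$. It then bounds an infinite matrix in the Laguerre basis, estimating a $20\times20$ block numerically. It covers $|\rho|\leq.5843$ for $k=3$ and $|\rho|\leq3/5$ for $k>3$.

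Several of our ingredients come from earlier work. The weight $\phi_{\rho}$ occurs as an averaged spherical eigenvalue in \cite{Hei25} and \cite[Lemma 3.2]{Hei26}. Lemma \ref{lemtail} is an analogue for arbitrary functions of \cite[Lemma 5.1]{Hei25}, which concerns radial ones, and we prove it by the classical Schur test. Dimension-free weighted Hermite bounds of a similar form appear in \cite[Proposition 3.2]{GFL26}. Writing the gap as a quadratic form is a Lagrange multiplier argument familiar from harmonic maps into spheres \cite{JK83}, and restricting attention to the span of the first Gaussian moments is also standard, see e.g.\ \cite{KN09}. The step we have not found in earlier work on Conjecture \ref{conj} is the subtraction of $A\fo$. It replaces both the dimension reduction and the spherical harmonics.

A sharper form of Lemma \ref{lemtail}, proved in the appendix, gives a wider range.

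\begin{theorem}[\textbf{Larger Correlations}]\label{wide}
Conjecture \ref{conj} is true if $n\geq k\geq3$ and $-3/5\leq\rho\leq2/5$, and also if $n\geq k=2$ and $-1/2\leq\rho\leq1/3$.
\end{theorem}

This contains the negative range of \cite{Hei26}, but not all of its positive range. Only negative correlations matter for Quantum MAX-CUT. With $k=3$, the approximation ratio of the algorithm of \cite{BOV10} is
\begin{equation}\label{bov}
\alpha_{\rm BOV}\colonequals\inf_{-1<\rho<0}\frac{1-\Stab_{\rho}(\fo)}{1-\rho}=.9563\ldots.
\end{equation}
Theorem \ref{wide} and the reduction of \cite{HNP23} give another proof of the following result of Heilman.

\begin{theorem}[\textbf{Sharp Unique Games Hardness}, {\cite[Theorem 1.7]{Hei26}}]\label{hard}
Let $\varepsilon>0$. Under the Unique Games Conjecture, achieving approximation ratio $\alpha_{\rm BOV}+\varepsilon$ for product state Quantum MAX-CUT is NP-hard.
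\end{theorem}

\section{Change of Measure}\label{secmeasure}

We first bound the weight from below. The auxiliary correlation $4/5$ is chosen only to give convenient constants.

\begin{lemma}\label{lemweight}
Let $n\geq k\geq3$ and $0<\rho\leq4/5$. Then
$$T_{\rho}\fo=\phi_{\rho}\fo,\qquad \phi_{\rho}\geq\frac{2\rho}{5}\,r\,T_{4/5}(1/r)>0.$$
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian in $\R^{k}$. By symmetry under the orthogonal group, there are real functions $a,b$ such that
$$\E\frac{z+Z}{\|z+Z\|}=a(\|z\|)\frac{z}{\|z\|},\qquad \E\frac{1}{\|z+Z\|}=b(\|z\|),\qquad\forall\,z\in\R^{k}\setminus\{0\}.$$
The function $b$ is positive. It is nonincreasing, as we see by taking $z=(t,0,\ldots,0)$ and noting that $|t+Z_{1}|$ is stochastically increasing in $t\geq0$.

The vector field $z/\|z\|$ has distributional divergence $(k-1)/\|z\|$. So its convolution with $\gamma_{k}$, which is the smooth field $a(\|z\|)z/\|z\|$, has divergence $(k-1)b(\|z\|)$. The divergence theorem on the ball of radius $t$ gives
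\begin{equation}\label{div}
a(t)=\frac{k-1}{t^{k-1}}\int_{0}^{t}s^{k-1}b(s)\,\dd s\geq\frac{k-1}{k}\,t\,b(t)\geq\frac{2}{3}\,t\,b(t)>0.
\end{equation}
Now put $t\colonequals\rho r/\sqrt{1-\rho^{2}}$, so that $\rho r\leq t\leq4r/3$. By the definition of $T_{\rho}$,
$$T_{\rho}\fo=a(t)\fo,\qquad T_{4/5}(1/r)=\tfrac{5}{3}\,b(4r/3).$$
Hence $\phi_{\rho}=a(t)\geq\frac{2}{3}\rho r\,b(4r/3)=\frac{2\rho}{5}\,r\,T_{4/5}(1/r)$, by \eqref{div} and the monotonicity of $b$.
\end{proof}

\begin{lemma}\label{lemtail}
Let $n\geq k\geq3$ and $0<\rho\leq4/5$. Every bounded measurable $g\colon\R^{n}\to\R^{k}$ satisfies
$$\sum_{d\geq2}\rho^{d}\,\Eg\|P_{d}g\|^{2}\leq4\rho\,\Eg\big[\phi_{\rho}\|g\|^{2}\big].$$
\end{lemma}

\begin{proof}
Let $X\sim_{4/5}Y$. By the arithmetic-geometric mean inequality,
$$2\langle g(X),g(Y)\rangle\leq\|g(X)\|^{2}\frac{r(X)}{r(Y)}+\|g(Y)\|^{2}\frac{r(Y)}{r(X)}.$$
Taking expected values, then using exchangeability and Lemma \ref{lemweight},
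$$\Stab_{4/5}(g)\leq\Eg\big[\|g\|^{2}\,r\,T_{4/5}(1/r)\big]\leq\frac{5}{2\rho}\,\Eg\big[\phi_{\rho}\|g\|^{2}\big].$$
Since $\rho^{d}\leq(5\rho/4)^{2}(4/5)^{d}$ for $d\geq2$, we get
$$\sum_{d\geq2}\rho^{d}\,\Eg\|P_{d}g\|^{2}\stackrel{\eqref{hermite}}{\leq}\frac{25\rho^{2}}{16}\Stab_{4/5}(g)\leq\frac{125}{32}\,\rho\,\Eg\big[\phi_{\rho}\|g\|^{2}\big],$$
and $125/32<4$.
\end{proof}

\section{Proof of Main Theorem}\label{secmain}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be as in Conjecture \ref{conj}, with $\Eg f=0$ if $\rho>0$. We must show that
$$\delta\colonequals\sign(\rho)\big(\Stab_{\rho}(\fo)-\Stab_{\rho}(f)\big)$$
is nonnegative, and find when it vanishes.

\textbf{Step 1: Removing degree one.} The rows of the $k\times n$ matrix $\E[f(X)X^{T}]$ lie in a $k$-dimensional subspace of $\R^{n}$. An orthogonal change of variables preserves $\delta$ and $\Eg f$, so we may assume that this matrix has the block form $(B\ \,0)$, where $B$ is $k\times k$. By symmetry, $\E[\fo(X)X^{T}]=(cI\ \,0)$ with $c=\Eg[r]/k>0$. Put
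$$A\colonequals B/c,\qquad g\colonequals f-A\fo.$$
By \eqref{hermite}, $P_{1}g=0$ and $P_{0}g=\Eg f$.

\textbf{Step 2: The quadratic form.} Since $\fo$ is odd, $T_{-\rho}\fo=-T_{\rho}\fo$. So $\phi_{\rho}=\phi_{|\rho|}$, and by Lemma \ref{lemweight} the bounded self-adjoint operator
$$Lh\colonequals\phi_{\rho}h-\sign(\rho)T_{\rho}h$$
satisfies $L\fo=0$. It acts in the same way on each coordinate, so $L(A\fo)=0$ too. Using first $\|f\|=\|\fo\|=1$ and then these two identities,
\begin{equation}\label{form}
\delta=\Eg\langle f,Lf\rangle-\Eg\langle\fo,L\fo\rangle=\Eg\langle f,Lf\rangle=\Eg\langle g,Lg\rangle.
\end{equation}
By \eqref{hermite} and Step 1, this says
\begin{equation}\label{gap}
\delta=\Eg\big[\phi_{\rho}\|g\|^{2}\big]-\sign(\rho)\|\Eg f\|^{2}-\sign(\rho)\sum_{d\geq2}\rho^{d}\,\Eg\|P_{d}g\|^{2}.
\end{equation}

\textbf{Step 3: Conclusion.} The term $-\sign(\rho)\|\Eg f\|^{2}$ is zero if $\rho>0$ and nonnegative if $\rho<0$. Lemma \ref{lemtail}, applied with $|\rho|$, bounds the last sum in absolute value. Therefore
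\begin{equation}\label{stable}
\delta\geq(1-4|\rho|)\,\Eg\big[\phi_{\rho}\|f-A\fo\|^{2}\big]\geq0.
\end{equation}
If $\delta=0$, then $f=A\fo$ almost everywhere, since $\phi_{\rho}>0$. Then $\|Av\|=1$ for almost every $v\in S^{k-1}$, so $A$ is orthogonal. Thus $f(x)=Mx/\|Mx\|$ with $M=(A\ \,0)$. Undoing the change of variables multiplies $M$ on the right by an orthogonal matrix, which preserves $MM^{T}=I$.
\end{proof}

\begin{remark}
If we assume only $\|f\|\leq1$, the first equality in \eqref{form} becomes $\geq$. So our inequalities also hold for functions with values in the unit ball.
\end{remark}

\section{Proof of Unique Games Hardness}

\begin{proof}[Proof of Theorem \ref{hard}]
We use \cite[Theorem 11.3]{HNP23}, in the form given in \cite[Section 8]{Hei25}. For each $-1<\rho<0$ and $\varepsilon>0$, the Unique Games Conjecture implies NP-hardness of approximating product state Quantum MAX-CUT with ratio
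$$\varepsilon+\lim_{n\to\infty}\,\sup_{f\colon\R^{n}\to S^{2}}\frac{1-\Stab_{\rho}(f)}{1-\rho}.$$
The infimum in \eqref{bov} is attained at $\rho=-.5842\ldots$; see \cite{BOV10,HNP23} or \cite[Section 2]{Hei26}. This value exceeds $-3/5$. So for this $\rho$ and every $n\geq3$, Theorem \ref{wide} shows that the supremum is attained by $\fo$ and equals $\alpha_{\rm BOV}$.
\end{proof}

\section{Appendix: Larger Correlations}

This section is not needed for Theorem \ref{main}. We prove Theorem \ref{wide} by replacing the two lemmas of Section \ref{secmeasure}. Throughout, $n\geq k\geq2$. For $k\geq3$, the first lemma is a weaker form of \cite[Lemma 3.3]{Hei26}; we include a direct proof.

\begin{lemma}\label{lemweight2}
Let $0<\rho<1$ and $t\colonequals\rho r/\sqrt{1-\rho^{2}}$. Then $T_{\rho}\fo=\phi_{\rho}\fo$ and $\phi_{\rho}\geq t/\sqrt{t^{2}+k+2}$. In particular,
\begin{equation}\label{recip}
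\frac{1}{\phi_{\rho}}\leq1+\frac{\sqrt{k+2}\sqrt{1-\rho^{2}}}{\rho\,r}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$, let $z\colonequals t\fo(x)$, and let $W\colonequals z+Z$ with $Z$ a standard Gaussian in $\R^{k}$. Let $\xi$ be an independent exponential random variable of mean $2$, and put
$$\psi(s)\colonequals\E(s+\xi)^{-1/2}=\frac{e^{s/2}}{2}\int_{s}^{\infty}y^{-1/2}e^{-y/2}\,\dd y.$$
Then $\psi(s)-2\psi'(s)=s^{-1/2}$ and $0<\psi(s)\leq s^{-1/2}$, so $w\mapsto\psi(\|w\|^{2})$ is Lipschitz. Gaussian integration by parts gives $\E[2W\psi'(\|W\|^{2})]=\E[(W-z)\psi(\|W\|^{2})]$. Hence
$$T_{\rho}\fo(x)=\E\frac{W}{\|W\|}=\E\big[W(\psi-2\psi')(\|W\|^{2})\big]=z\,\E(\|W\|^{2}+\xi)^{-1/2}.$$
By Jensen's inequality, the last expected value is at least $(t^{2}+k+2)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lemtail2}
Let $0<\rho<1$, let $D\geq1$ be an integer, and put $c_{k}\colonequals\sqrt{k+2}\,\Eg[1/r]$. Every bounded measurable $g\colon\R^{n}\to\R^{k}$ satisfies
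$$\sum_{d\geq D}\rho^{d}\,\Eg\|P_{d}g\|^{2}\leq\rho^{D-1}(\rho+c_{k})\,\Eg\big[\phi_{\rho}\|g\|^{2}\big].$$
\end{lemma}

\begin{proof}
Fix $N\geq D$. Define a polynomial $u$ and a number $S$ by
$$u\colonequals\sum_{d=D}^{N}\rho^{d}P_{d}g,\qquad S\colonequals\Eg\langle g,u\rangle=\sum_{d=D}^{N}\rho^{d}\,\Eg\|P_{d}g\|^{2}.$$
Then $\Eg\|u\|^{2}\leq\rho^{D}S$. We claim that for every unit vector $v\in\R^{n}$,
\begin{equation}\label{plane}
\E\|u(X-\langle X,v\rangle v)\|^{2}\leq\frac{\rho^{D}S}{\sqrt{1-\rho^{2}}}.
\end{equation}
By an orthogonal change of variables, it suffices to take $v=(1,0,\ldots,0)$. Let $h_{j}$ be the orthonormal Hermite polynomials on $\R$. Recall that $h_{j}(0)=0$ for odd $j$. Also $h_{2i}(0)^{2}=\binom{2i}{i}4^{-i}$, which decreases in $i$, and $\sum_{i\geq0}\rho^{2i}h_{2i}(0)^{2}=(1-\rho^{2})^{-1/2}$.

For a multi-index $\beta$, let $\widehat{g}_{j,\beta}\in\R^{k}$ be the coefficient of $h_{j}(x_{1})h_{\beta}(x_{2},\ldots,x_{n})$ in the Hermite expansion of $g$. Let sums over $j\geq0$ be restricted to $D\leq j+|\beta|\leq N$. By Cauchy--Schwarz, the left side of \eqref{plane} is
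$$\sum_{\beta}\Big\|\sum_{j}\rho^{j+|\beta|}h_{j}(0)\widehat{g}_{j,\beta}\Big\|^{2}
\leq\sum_{\beta}\Big(\sum_{j}\rho^{j+|\beta|}h_{j}(0)^{2}\Big)\Big(\sum_{j}\rho^{j+|\beta|}\|\widehat{g}_{j,\beta}\|^{2}\Big).$$
Number the nonzero terms of the first factor by $i=0,1,\ldots$ in increasing order of $j$. Term $i$ is at most $\rho^{D+2i}h_{2i}(0)^{2}$, so this factor is at most $\rho^{D}(1-\rho^{2})^{-1/2}$. The second factors sum to $S$, which proves \eqref{plane}.

Now choose $v$ uniformly in $S^{k-1}\times\{0\}$, independently of $X$. The first $k$ coordinates of $X-\langle X,v\rangle v$ form a rotation invariant vector, whose length has density proportional to $s^{k-2}e^{-s^{2}/2}$. The other coordinates are independent standard Gaussians. So $X-\langle X,v\rangle v$ has density $\gamma_{n}/(r\,\Eg[1/r])$, and averaging \eqref{plane} over $v$ gives
$$\Eg\big[\|u\|^{2}/r\big]\leq\Eg[1/r]\,\frac{\rho^{D}S}{\sqrt{1-\rho^{2}}}.$$
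By Cauchy--Schwarz and \eqref{recip},
$$S^{2}\leq\Eg\big[\phi_{\rho}\|g\|^{2}\big]\,\Eg\big[\|u\|^{2}/\phi_{\rho}\big]
\leq\Eg\big[\phi_{\rho}\|g\|^{2}\big]\,(\rho^{D}+c_{k}\rho^{D-1})\,S.$$
Divide by $S$ if $S>0$, and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wide}]
With Lemma \ref{lemweight2} in place of Lemma \ref{lemweight}, Steps 1 and 2 of Section \ref{secmain} give \eqref{gap} for all $k\geq2$ and $0<|\rho|<1$. If $\rho>0$, apply Lemma \ref{lemtail2} with $D=2$. If $\rho<0$, the term $d=2$ contributes a nonnegative amount to \eqref{gap}, so we discard it and apply the lemma to $|\rho|$ with $D=3$. In either case,
$$\delta\geq\big(1-|\rho|^{D-1}(|\rho|+c_{k})\big)\,\Eg\big[\phi_{\rho}\|f-A\fo\|^{2}\big].$$
As in Step 3, Conjecture \ref{conj} follows whenever $|\rho|^{D-1}(|\rho|+c_{k})<1$.

Polar coordinates give $c_{2}=\sqrt{2\pi}<2.6$ and $c_{3}=\sqrt{10/\pi}<1.8$. For $k\geq4$ we have $c_{k}^{2}\leq(k+2)\Eg[r^{-2}]=(k+2)/(k-2)\leq3$, so again $c_{k}<1.8$. It remains to check the endpoints. For $k\geq3$, both $\frac{2}{5}(\frac{2}{5}+1.8)$ and $\frac{9}{25}(\frac{3}{5}+1.8)$ are less than $1$. For $k=2$, so are $\frac{1}{3}(\frac{1}{3}+2.6)$ and $\frac{1}{4}(\frac{1}{2}+2.6)$.
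\end{proof}

\begin{remark}\label{remstable}
Let $n=k=3$ and $0<|\rho|<.104$, and let $\overline{f}(x)$ be the average of $f$ over the centered sphere through $x$. The stability estimate of \cite{Hei25} is
$$\delta\geq(.98-9.4|\rho|)\,\Eg\big[(\coth s-1/s)\|\overline{f}\|^{2}\big],\qquad s\colonequals|\rho|\,r.$$
This follows from \eqref{stable}. Indeed, $\phi_{\rho}$ is radial and $A\fo$ has mean zero on every centered sphere, so $\Eg[\phi_{\rho}\|f-A\fo\|^{2}]\geq\Eg[\phi_{\rho}\|\overline{f}\|^{2}]$. Moreover, $\coth s-1/s$ is at most $s/3$, and it is at most $s/(1+s)$ because $e^{2s}-1\geq2s(1+s)$. Using the first bound for $s\leq2$ and the second for $s\geq2$, we get $\coth s-1/s\leq s/\sqrt{s^{2}+5}$, which is at most $\phi_{\rho}$ by Lemma \ref{lemweight2}.
\end{remark}

\end{document}
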